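\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbZ}{\mathbb{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\gs}{\gamma^2_{\rm sgm}}
\newcommand{\gm}{\gamma^2_{\rm mix}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Sharp lower bounds for Efron's curvature\\ of the structural gradient model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Sei showed that, at the uniform density on $[0,1]^m$, the structural gradient
model has no larger Efron curvature than the mixture model with the same
frequencies. We determine how small the ratio of the two curvatures can be
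there. Its infimum over all frequency sets is $3m^{-2}+{\rm O}(m^{-3})$.
Over sets of $n$ frequencies, each involving at most $d\leq m$ variables, the
infimum is within absolute constant factors of $n^{-1}+k^{-2}m^{-1}+3m^{-2}$,
where $k=\min\{d,\log_{3/2}(3/2+n/m)\}$, and it is asymptotic to this quantity
as $k\to\infty$. For bounded $d$ we also characterize when the ratio tends to zero.
\end{abstract}

\section{Introduction} \label{section:intro}

In an exponential family the maximum likelihood estimator retains all the
Fisher information of the sample. In other regular models it loses some, and
the limiting loss is measured by the statistical curvature of \cite{efron1975}.
Exponential families with high-order interactions usually have intractable
normalizing constants. When such a family is replaced by a model with an
explicit density, the curvature is one of the costs.

The structural gradient model (SGM) of \cite{sei2009} is a replacement of this
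kind. Its density on $[0,1]^m$ is the Jacobian of an optimal transport map,
whose potential is a cosine series over a chosen set $\cU$ of frequencies.
Expanding the density itself over $\cU$ gives a mixture model (MixM).
\cite{sei2010} computed both curvatures at the uniform density and proved that
their ratio $\rho(\cU)$, SGM over MixM, satisfies $0<\rho(\cU)\leq 1$.
He also gave a sufficient condition for $\rho\to0$ as $m\to\infty$.
In his best examples $\rho$ has order $1/m$.
These results leave open how large the advantage of SGM can be.
They do not even exclude $\inf_{\cU}\rho(\cU)=0$ in dimension two,
and we know of no later lower bound.

We show that
\[
 \inf_{\cU}\rho(\cU)=\frac{3}{m^2}+{\rm O}\Bigl(\frac{1}{m^3}\Bigr).
\]
Thus Sei's examples can be improved by a factor of order $m$, and by no more.
We also find the infimum, up to absolute constant factors, for every number of
parameters and every bound on the order of interaction.
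The rate $m^{-2}$ requires interactions among at least $c\sqrt m$ variables
and at least $\mathrm{e}^{c\sqrt m}$ parameters, for some $c>0$.
With about $m^a$ parameters, where $a>1$ is fixed, the infimum is asymptotic to
$\log^2(3/2)/\{(a-1)^2m\log^2m\}$.
All our results concern the curvature at the uniform density.

The number $3$ comes from a classical inequality. The cosine of the angle
between two independent, identically distributed directions in $\mbR^m$ has
fourth moment at least $3/\{m(m+2)\}$. This is the real form, due to
\cite{sidelnikov1974}, of the bound of \cite{welch1974};
see also \cite{ehler2011} and \cite{tan2017}.
We use the sum-of-squares argument behind it, but the inequality itself does
not apply to $\rho$. Indeed, for $m=2$ the ratio can approach $1/5<3/8$.
The reason is that the curvature omits each pair of signed frequencies whose
sum is again a frequency. Moreover, the pairs have unequal weights, which favor
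negative cosines by factors up to $2^m$.
Our main step is a dimension-free estimate of the omitted part.
It treats a triple product of cosines as a weighted triangle.
The relation between triangles and triple products of eigenfunctions appears in
\cite{wyman2021}, for high frequencies on a fixed manifold.

Sections~\ref{section:Efron} and~\ref{section:models} fix the notation for the
curvature and the two models. The results are stated in
Section~\ref{section:main} and discussed in Section~\ref{section:discussion}.
Section~\ref{section:proof} contains the proofs.

\section{Statistical curvature} \label{section:Efron}

Let $p(x|\theta)$ be a regular model with parameter
$\theta=(\theta_u)_{u\in\cU}$ near $0$.
Write $L_u$ and $L_{uv}$ for the first and second derivatives of
$\log p(x|\theta)$ at $\theta=0$, and $(J^{uv})$ for the inverse Fisher
information there. In $L^2(p(\cdot|0))$, let $\Pi$ be the projection onto the
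orthogonal complement of the constants and the scores $L_u$.
The Efron curvature at $\theta=0$ is
\[
 \gamma^2=\sum_{u,v,w,z\in\cU}J^{uw}J^{vz}
 \int(\Pi L_{uv})(\Pi L_{wz})\,p(x|0)\,\mathrm{d}x .
\]
Under regularity conditions, the Fisher information lost by reducing an i.i.d.\
sample to the maximum likelihood estimator converges to a matrix, and
$\gamma^2$ is its contraction with $(J^{uv})$ \citep{efron1975,amari1985}.
Lower bounds on $\gamma^2$ are therefore lower bounds on information loss.

\section{The two models} \label{section:models}

A {\em frequency set} is a non-empty finite set
$\cU\subset\mbZ_{\geq0}^m\setminus\{0\}$. We put $n=|\cU|$ and
$\sigma(u)=\{i\mid u_i>0\}$. The {\em order} of $\cU$ is
$\max_{u\in\cU}|\sigma(u)|$.
We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the unit vectors, and
$t_+=\max(t,0)$. The product $\circ$ and the absolute value $\mathrm{abs}$ of
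vectors are taken coordinatewise.

\begin{definition}[\cite{sei2009}]
Put $c_u(x)=\prod_{i=1}^m\cos(\pi u_ix_i)$ and let $D^2$ denote the Hessian.
For $\theta\in\mbR^{\cU}$ near $0$, the densities of SGM and MixM on $[0,1]^m$
are, respectively,
\[
 \det\Bigl(I-\pi^{-2}\sum_{u\in\cU}\theta_uD^2c_u(x)\Bigr)
 \quad\mbox{and}\quad
 1+\sum_{u\in\cU}\theta_u\|u\|^2c_u(x).
\]
\end{definition}

Their curvatures at $\theta=0$ are denoted by $\gs$ and $\gm$, and
$\rho(\cU)=\gs/\gm$. We start from the following formulas.

\begin{lemma}[\cite{sei2010}, Theorem 5] \label{lem:sei}
For $u,v\in\cU$, obtain $U,V,\tilde U,\tilde V$ from $u,v,u,v$ by multiplying
all coordinates by independent fair signs. Let $\omega$ be the indicator that
$U+V+\tilde U+\tilde V=0$ and $\mathrm{abs}(U+V)\notin\cU\cup\{0\}$. Then
\begin{align*}
 \gs&=\sum_{u,v\in\cU}2^{|\sigma(u)|+|\sigma(v)|}\,
 \E\Bigl[\omega\,\frac{(U^{\top}V)^2(\tilde U^{\top}\tilde V)^2}{\|u\|^4\|v\|^4}\Bigr],
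 &
 \gm&=\sum_{u,v\in\cU}2^{|\sigma(u)|+|\sigma(v)|}\,\E[\omega].
\end{align*}
\end{lemma}

\section{Main results} \label{section:main}

Below, $c$ and $C$ denote positive absolute constants, and $d_0=3000$.
For $1\leq d\leq m$, let $\rho(m,d)$ be the infimum of $\rho(\cU)$ over the
frequency sets of order at most $d$ in dimension $m$.

\begin{theorem} \label{thm:order}
Let $1\leq d\leq m$ and put
\[
 A=\frac{1}{d^2m}+\frac{3}{m^2}.
\]
Then $cA\leq\rho(m,d)\leq A$. If $d\geq d_0$, then
$\rho(m,d)\geq A-C/(dm^2)$. In the two extreme cases,
\[
 \rho(m,1)=\frac{1}{4m-3},
 \qquad
 \rho(m,m)=\frac{3}{m^2}+{\rm O}\Bigl(\frac1{m^3}\Bigr).
\]
\end{theorem}

Since $A\geq 2\sqrt3/(dm^{3/2})$, we have
$\rho(m,d)=(1+{\rm O}(m^{-1/2}))A$ uniformly for $d_0\leq d\leq m$.
The next theorem also fixes the number of parameters.

\begin{theorem} \label{thm:size}
Let $1\leq d\leq m$ and $n\geq1$, and put
\[
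 k=\min\Bigl\{d,\ \log_{3/2}\Bigl(\frac32+\frac nm\Bigr)\Bigr\},
 \qquad
 B=\frac1n+\frac{1}{k^2m}+\frac{3}{m^2}.
\]
Take the infima of $\rho(\cU)$ and of $\gs/n^2$ over the frequency sets in
dimension $m$ with $n$ elements and order at most $d$.
Both infima lie between $cB$ and $CB$. As $k\to\infty$, both equal
$(1+{\rm o}(1))B$, uniformly in $m$, $d$ and $n$.
\end{theorem}

Table~\ref{table:regimes} lists some cases.
The logarithm reflects a trade-off. Frequencies with large supports can be
nearly orthogonal to one another, but each $u\in\cU$ costs a curvature of order
$(3/2)^{|\sigma(u)|}$ through its interaction with itself.

\begin{table}[htbp]
 \caption{Leading term of $\inf\rho(\cU)$ as $m\to\infty$, with $a$ fixed.}
 \label{table:regimes}
 \begin{center}
  \begin{tabular}{l|c}
   Restriction on $\cU$ & Leading term\\
   \hline
   order $1$ & $1/(4m)$\\
   order at most $d$, with $d\geq d_0$ fixed & $1/(d^2m)$\\
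   $n\sim m^a$, $a>1$ & $\log^2(3/2)/\{(a-1)^2m\log^2m\}$\\
   order at most $a\sqrt m$, $a>0$ & $(3+a^{-2})/m^2$\\
   $\log_{3/2}n\sim a\sqrt m$, $a>0$ & $(3+a^{-2})/m^2$\\
   none & $3/m^2$
  \end{tabular}
 \end{center}
\end{table}

The following bound on the curvature itself has constants that are useful in
low dimension.

\begin{theorem} \label{thm:explicit}
Every frequency set with $n$ elements and order at most $d$ satisfies
\[
 \gs\geq n^2\max\Bigl\{\frac{1}{6d^2m},\ \frac{1}{2m(m+2)}\Bigr\}.
\]
\end{theorem}

\begin{example}
For data analysis, \cite{sei2009} used the non-zero $u$ with $\sum_iu_i\leq3$
and $\max_iu_i\leq2$, so that $n\sim m^3/6$.
Pairs with disjoint supports contribute nothing to $\gs$.
Apart from ${\rm O}(m^4)$ pairs, the others consist of two vectors
$e_h+e_i+e_j$, with distinct indices, that share exactly one index.
There are about $9n^2/m$ such pairs, and each contributes $1/54$ in
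Lemma~\ref{lem:sei}. Hence $\gs\sim n^2/(6m)$.
By Theorem~\ref{thm:explicit}, no set of the same size and order improves on
this by a factor greater than $9+{\rm o}(1)$.
\end{example}

We now state the estimate on which the lower bounds rest.
For non-zero $u,v\in\mbZ_{\geq0}^m$ put
\[
 \delta(u,v)=\{i\mid u_i=v_i>0\},
 \qquad
 \kappa(u,v)=(3/2)^{|\delta(u,v)|}.
\]
Let $\epsilon_1,\ldots,\epsilon_m$ be independent signs, where $\epsilon_i=1$
has probability $1/3$ for $i\in\delta(u,v)$ and $1/2$ for the other $i$.
Denote this law by $\mathrm{P}_{uv}$ and its expectation by $\E_{uv}$. Define
\[
 T=\frac{\sum_i\epsilon_iu_iv_i}{\|u\|\|v\|},
 \qquad
 \av{f}=\sum_{u,v\in\cU}\kappa(u,v)\E_{uv}[f],
 \qquad
 Z=\av{1},
\]
where $f$ is any function of $(u,v,\epsilon)$. Note that $|T|\leq1$.

\begin{theorem} \label{thm:key}
For every frequency set in every dimension,
\[
 \av{\min(T^4,12^{-4})}\leq\gs\leq\av{T^4},
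 \qquad
 Z-12^4\gs\leq\gm\leq Z.
\]
\end{theorem}

The condition $\mathrm{abs}(U+V)\notin\cU\cup\{0\}$ has disappeared from these
bounds. The price is a truncation of large cosines.
Small cosines keep their full weight, and this is why sharp leading constants
can be obtained.

\begin{example}
Fix $m$, take all non-zero $u\in\mbZ_{\geq0}^m$ with $\|u\|\leq N$, and let
$N\to\infty$. The proportion of pairs with $\delta(u,v)\neq\emptyset$ tends to
zero, and the randomly signed directions become uniform on the sphere.
So $Z/n^2\to1$ and $\av{T^4}/n^2\to3/\{m(m+2)\}$.
Theorem~\ref{thm:key} gives $\liminf_N1/\rho\geq m(m+2)/3-12^4$.
Thus the usual spectral truncation attains the constant $3$ when $N$ and then
$m$ tend to infinity.
\end{example}

Our last result concerns sequences of bounded order.
Theorem~6 of \cite{sei2010} shows that $\rho\to0$ if the pairs with
intersecting supports are few compared with the pairs with $u+v\notin\cU$.
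The exact condition is that no variable carries a fixed share of the frequencies.

\begin{theorem} \label{thm:criterion}
For each $m$ let $\cU_m$ be a frequency set in dimension $m$, and suppose that
the orders are bounded. Then $\rho(\cU_m)\to0$ if and only if
\[
 \max_{1\leq i\leq m}\frac{1}{|\cU_m|}\sum_{u\in\cU_m}\frac{u_i^2}{\|u\|^2}\to0 .
\]
\end{theorem}

For instance, $\rho\to0$ for $\{e_1+me_i\}_{i=2}^m$, although all supports
intersect and Sei's condition fails.

\section{Discussion} \label{section:discussion}

Theorems~\ref{thm:order} and~\ref{thm:size} give the order of the best ratio for
all $m$, $d$ and $n$, and its leading constant when $k\to\infty$, or when
$d\geq d_0$ and $n$ is unrestricted. Some questions remain.

For fixed $d$ with $2\leq d<d_0$ we have not determined the leading constant of
$\rho(m,d)$. The formula $1/(d^2m)$ fails for $d=1$. It also fails for $d=2$,
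since Table~1 of \cite{sei2010} gives $\rho\sim1/(8m)$ for
$\{e_i+e_j\}_{i<j}$. We do not know whether it holds for every $d\geq3$.
The value of $d_0$ comes from the truncation level in Theorem~\ref{thm:key},
which we have not optimized.

The sets that attain the bound in Theorem~\ref{thm:size} are not hierarchical,
that is, they are not closed under decreasing a coordinate.
Our lower bounds apply to hierarchical sets too, but the optimum among such
sets of a given size may be larger.
Finally, our argument uses the product structure of the uniform density and
gives no bound at $\theta\neq0$.

\section{Proofs} \label{section:proof}

\subsection{Proof of Theorem~\ref{thm:key}}

For a pair $(u,v)$ and signs $\epsilon$, put
\[
 w=\mathrm{abs}(u+\epsilon\circ v),
 \qquad
 \chi=1_{\{w\in\cU\cup\{0\}\}},
 \qquad
 R(u,v)=\sum_{i\in\delta(u,v)}u_i^2 .
\]
Then $\E_{uv}T=-R(u,v)/(3\|u\|\|v\|)$.
Let $T^*=2\E_{uv}T-T$ be the reflection of $T$ about its mean.
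Both variables are functions of $(u,v,w)$:
\begin{align}
 T(u,v;w)=\frac{\|w\|^2-\|u\|^2-\|v\|^2}{2\|u\|\|v\|},
 \qquad
 T^*(u,v;w)=-T(u,v;w)-\frac{2R(u,v)}{3\|u\|\|v\|}.
 \label{eqn:T}
\end{align}
Put $K(u,v,w)=\kappa(u,v)\mathrm{P}_{uv}\{\mathrm{abs}(u+\epsilon\circ v)=w\}$.

\begin{lemma} \label{lem:representation}
We have $\gs=\av{(1-\chi)T^4}$ and $\gm=\av{1-\chi}$.
On triples of non-zero vectors, $K$ is symmetric in its three arguments.
\end{lemma}

\begin{proof}
Fix $U$ and $V$ in Lemma~\ref{lem:sei}. The pair $(\tilde U,\tilde V)$ is
uniform on $2^{|\sigma(u)|+|\sigma(v)|}$ values.
The equation $\tilde U_i+\tilde V_i=-U_i-V_i$ has two solutions if
$U_i=-V_i\neq0$, and one otherwise.
If it holds for all $i$, then comparing norms gives
$\tilde U^{\top}\tilde V=U^{\top}V$.
Write $U=\beta\circ u$ and $V=\beta\circ\epsilon\circ v$ with independent fair
sign vectors $\beta$ and $\epsilon$. The number of solutions is then
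$2^{j(\epsilon)}$, where $j(\epsilon)=|\{i\in\delta(u,v)\mid\epsilon_i=-1\}|$.
The two formulas follow from the identity
\begin{align}
 \kappa(u,v)\mathrm{P}_{uv}(\epsilon)=2^{-m}\,2^{j(\epsilon)}.
 \label{eqn:tilt}
\end{align}

Next, $K$ is a product over coordinates. Consider in turn the cases $u_iv_i=0$,
$u_i=v_i>0$, and $u_i,v_i$ positive and distinct. In each case the $i$-th
factor vanishes unless one of $u_i,v_i,w_i$ is the sum of the other two.
When this holds, the factor is $1$ if $u_iv_iw_i=0$ and $1/2$ otherwise.
This description is symmetric.
\end{proof}

Call $\phi:\mbR\to\mbR$ {\em admissible} if it is continuously differentiable,
non-decreasing and zero on $(-\infty,0]$, and $\phi'$ is convex.
The next lemma is an instance of the third-order convex ordering of
\cite{denuit1998}.

\begin{lemma} \label{lem:reflection}
If $\phi$ is admissible, then $\E_{uv}\phi(T^*)\leq\E_{uv}\phi(T)$.
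\end{lemma}

\begin{proof}
Reflect the independent summands of $T$ about their means, one at a time.
A fair summand keeps its law. A centered biased summand takes values $2h$ and
$-h$ with probabilities $1/3$ and $2/3$, for some $h>0$.
So it suffices to show that, for all $t$,
\[
 \phi(t-2h)+2\phi(t+h)\leq\phi(t+2h)+2\phi(t-h).
\]
This says that the average of $\phi'$ over $[t-h,t+h]$ is at most its average
over $[t-2h,t+2h]$, which holds by convexity.
\end{proof}

We first bound the total weight of the omitted terms.

\begin{lemma} \label{lem:omitted}
If $\phi$ is admissible, then $\phi(1/6)\av{\chi}\leq3\av{\phi(T)}$.
\end{lemma}

\begin{proof}
Let $u,v,w\in\cU$ with $K(u,v,w)>0$, and put $\Sigma=\|u\|^2+\|v\|^2+\|w\|^2$.
No coordinate has $u_i=v_i=w_i>0$. Hence $R(u,v)+R(u,w)\leq\|u\|^2$, and
likewise for $v$ and $w$. Adding these gives $R(u,v)+R(v,w)+R(w,u)\leq\Sigma/2$.
Summing (\ref{eqn:T}) over the three cyclic permutations of $(u,v,w)$, we get
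\[
 \sum_{\rm cyc}\|u\|\|v\|\,T^*(u,v;w)
 \geq\frac{\Sigma}{2}-\frac{\Sigma}{3}
 \geq\frac16\sum_{\rm cyc}\|u\|\|v\|.
\]
So $T^*\geq1/6$ for at least one of the three permutations.
If instead $w=0$, then $u=v$ and $T^*=1/3$.
The symmetry of $K$ now gives $\av{\chi}\leq3\av{1_{\{T^*\geq1/6\}}}$.
Thus $\phi(1/6)\av{\chi}\leq3\av{\phi(T^*)}$, and Lemma~\ref{lem:reflection}
applies.
\end{proof}

Next we show that the omitted terms cannot contain too many of the positive
cosines. Put $g(t)=\min\{t,(1+2t^2)/3\}$.

\begin{lemma} \label{lem:half}
If $\phi$ is admissible, then $\av{\chi\,\phi(g(T))}\leq\frac12\av{\phi(T)}$.
\end{lemma}

\begin{proof}
Let $u,v,w\in\cU$ with $K(u,v,w)>0$, and suppose that $q=T(v,w;u)>0$.
Then $\|u\|>\|v\|$ by (\ref{eqn:T}). We claim that
\begin{align}
 g(q)\leq T^*(u,v;w).
 \label{eqn:angle}
\end{align}
Choose $\epsilon$ with $w=\mathrm{abs}(u+\epsilon\circ v)$, and put
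$V=\epsilon\circ v$ and $W=-u-V$. Then $q=V^{\top}W/(\|v\|\|w\|)$.
For $i\in\delta(u,v)$ we have $V_iW_i=-(1+\epsilon_i)v_i^2\leq0$.
The Cauchy--Schwarz inequality on the remaining coordinates gives
$q^2\leq1-R(u,v)/\|v\|^2$.
Also $q\|w\|=-T(u,v;w)\|u\|-\|v\|$. Since $\|u\|\leq\|w\|+\|v\|$,
\begin{align*}
 g(q)\|u\|
 &\leq q\|w\|+\frac{1+2q^2}{3}\|v\|
 =-T(u,v;w)\|u\|-\frac23(1-q^2)\|v\|\\
 &\leq-T(u,v;w)\|u\|-\frac{2R(u,v)}{3\|v\|}.
\end{align*}
This is (\ref{eqn:angle}).

Terms with $T\leq0$, including those with $w=0$, contribute nothing to
$\av{\chi\,\phi(g(T))}$. We use the symmetry of $K$, then (\ref{eqn:angle}),
and then Lemma~\ref{lem:reflection}:
\begin{align*}
 \av{\chi\,\phi(g(T))}
 &=\sum_{u,v,w\in\cU}K(u,v,w)\,\phi\bigl(g(T(v,w;u))\bigr)\\
 &\leq\sum_{\substack{u,v\in\cU\\ \|u\|>\|v\|}}\kappa(u,v)\E_{uv}\phi(T^*)
 \leq\sum_{\substack{u,v\in\cU\\ \|u\|>\|v\|}}\kappa(u,v)\E_{uv}\phi(T).
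\end{align*}
The last summand is non-negative and symmetric in $u$ and $v$, so the sum is at
most $\av{\phi(T)}/2$.
\end{proof}

To prove Theorem~\ref{thm:key}, take $\phi(t)=(12t-1)_+^2$.
This function is admissible and $\phi(1/6)=1$.
For $t\geq1/12$ we have $g(t)\geq7t/8+1/96$, because $64t^2-84t+31>0$.
Hence $\phi(g(t))\geq(7/8)^2\phi(t)\geq\frac34\phi(t)$ for all $t$.
Lemma~\ref{lem:half} gives $\av{\chi\phi(T)}\leq\frac23\av{\phi(T)}$, that is,
$\av{\phi(T)}\leq3\av{(1-\chi)\phi(T)}$.
By Lemma~\ref{lem:omitted} and the inequality $9y^2\leq(1+y)^4-1$ for $y\geq0$,
\begin{align}
 \av{\chi}\leq9\av{(1-\chi)\phi(T)}
 \leq12^4\av{(1-\chi)(T^4-12^{-4})_+}.
 \label{eqn:omitted}
\end{align}
Therefore
\[
 \av{\min(T^4,12^{-4})}
 \leq\av{(1-\chi)\min(T^4,12^{-4})}+12^{-4}\av{\chi}
 \leq\av{(1-\chi)T^4}=\gs .
\]
Inequality (\ref{eqn:omitted}) also gives $Z-\gm=\av{\chi}\leq12^4\gs$.
The two upper bounds are immediate from Lemma~\ref{lem:representation}.
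This proves the theorem. Since $|T|\leq1$, it implies
\begin{align}
 \av{T^4}\leq12^4\gs .
 \label{eqn:fourth}
\end{align}

\subsection{Proof of Theorem~\ref{thm:explicit} and Theorem~\ref{thm:criterion}}

Let $\cU$ have order at most $d$, and let $\E_0$ denote expectation when all
$\epsilon_i$ are fair. Put $M_{ij}=n^{-1}\sum_{u\in\cU}u_i^2u_j^2/\|u\|^4$.
Expanding the fourth power gives
\[
 F:=\frac1{n^2}\sum_{u,v\in\cU}\E_0T^4=\sum_iM_{ii}^2+3\sum_{i\neq j}M_{ij}^2 .
\]
We have $\sum_iM_{ii}\geq1/d$ and $\sum_{i,j}M_{ij}=1$.
By the Cauchy--Schwarz inequality, $F\geq1/(d^2m)$ and
$F\geq\{m+m(m-1)/3\}^{-1}=3/\{m(m+2)\}$.

Apply Lemma~\ref{lem:half} to $\phi(t)=t_+^4$.
Since $g(t)\geq(2\sqrt2/3)t$ for $t\geq0$, we get
$\av{\chi T_+^4}\leq\frac{81}{128}\av{T_+^4}$.
By (\ref{eqn:tilt}) and the symmetry of fair signs, $\av{T_+^4}\geq n^2F/2$. So
\[
 \gs\geq\frac{47}{128}\av{T_+^4}\geq\frac{47}{256}n^2F\geq\frac{n^2F}{6},
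\]
which proves Theorem~\ref{thm:explicit}.

For Theorem~\ref{thm:criterion}, put $p_i=n^{-1}\sum_uu_i^2/\|u\|^2$ and
$p=\max_ip_i$. Since $M_{ii}\geq p_i^2$, we have $F\geq p^4$.
Since $T^4\leq T^2$, we have $F\leq\sum_ip_i^2\leq p$.
By (\ref{eqn:tilt}), $n^2F\leq\av{T^4}\leq2^dn^2F$ and $n^2\leq Z\leq2^dn^2$.
Theorem~\ref{thm:key} and $\gs\leq\gm$ give $Z/(1+12^4)\leq\gm\leq Z$.
Together with (\ref{eqn:fourth}), these bounds yield
\[
 12^{-4}2^{-d}p^4\leq\rho(\cU)\leq(1+12^4)2^dp,
\]
and the criterion follows.

\subsection{Proof of the lower bounds in Theorem~\ref{thm:order} and Theorem~\ref{thm:size}}

Let $\cU$ have $n$ elements and order at most $d$, and put $r=\gs/Z$.
Since $Z\geq\gm$ and $Z\geq n^2$, both $\rho(\cU)$ and $\gs/n^2$ are at least
$r$. It is therefore enough to bound $r$ from below.
We begin with the effect of truncation.

\begin{lemma} \label{lem:truncation}
Let $Y=\sum_j\beta_ja_j$ with independent fair signs $\beta_j$.
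If $\nu=\sum_ja_j^2\leq1/d_0$, then
\[
 \E\min(Y^4,12^{-4})\geq\sum_ja_j^4+3(1-d_0^2\nu^2)\sum_{i\neq j}a_i^2a_j^2 .
\]
\end{lemma}

\begin{proof}
Put $b=\sum_{i\neq j}a_i^2a_j^2\leq\nu^2$ and $Q=Y^2-\nu$.
Then $\E Y^4=\sum_ja_j^4+3b$ and $\E Q^2=2b$.
Bonami's inequality states that a polynomial $Q$ of degree at most two in
independent fair signs satisfies $\E Q^4\leq81(\E Q^2)^2$
(\cite{bonami1970}; see Chapter~9 of \cite{odonnell2014}).
Hence $\E Q^4\leq324\nu^2b$.
If $|Y|>1/12$, then $Q\geq Y^2/2$, and so
$Y^4-12^{-4}\leq12^4Y^8/4\leq4\cdot12^4Q^4$. Therefore
\[
 \E(Y^4-12^{-4})_+\leq3\cdot432\cdot12^4\,\nu^2b\leq3d_0^2\nu^2b. \qedhere
\]
\end{proof}

We next write the weights $\kappa$ as a mixture of product measures.
For $S\subset\{1,\ldots,m\}$ and $z\in\mbZ_{>0}^S$, define the {\em cell}
\[
 \cU_{S,z}=\{u\in\cU\mid u_i=z_i\ \mbox{for all}\ i\in S\}.
\]
The empty set $S$ is allowed.
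Since $\kappa(u,v)=\sum_{S\subset\delta(u,v)}2^{-|S|}$, we have
$Z=\sum_{S,z}2^{-|S|}|\cU_{S,z}|^2$.
Draw $(S,z)$ with probability $2^{-|S|}|\cU_{S,z}|^2/Z$.
Then draw $u$ and $v$ independently and uniformly from the cell.
Set $\epsilon_i=-1$ for $i\in S$, and take independent fair signs elsewhere.
We write $\EE$ for expectation in this experiment and $\EE'$ for expectation
given $(S,z)$.

The pair $(u,v)$ has probability $\kappa(u,v)/Z$.
Given the pair, each $i\in\delta(u,v)$ belongs to $S$ independently with
probability $1/3$. Thus $\epsilon$ has conditional law $\mathrm{P}_{uv}$, and
\begin{align}
 \EE f=\av{f}/Z\quad\mbox{for every function $f$ of $(u,v,\epsilon)$.}
 \label{eqn:mixture}
\end{align}

Within a cell we merge the coordinates in $S$ into one coordinate, labeled $0$:
\[
 \xi_0(u)=\frac{\sum_{i\in S}u_i^2}{\|u\|^2},
 \qquad
 \xi_i(u)=\frac{u_i^2}{\|u\|^2}\quad(i\notin S).
\]
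When $S$ is empty, $\xi_0=0$ and we omit the index $0$ from sums.
So $\xi(u)$ is a probability vector with at most $m$ entries, of which at most
$d$ are non-zero. Given $(S,z,u,v)$, the variable $|T|$ has the same law as
\begin{align}
 \Bigl|\sum_j\beta_j\sqrt{\xi_j(u)\xi_j(v)}\Bigr|
 \label{eqn:fair}
\end{align}
with independent fair signs $\beta_j$, because fixing one sign does not change
the law of the absolute value. Finally put
\[
 \tau(u)=\min\Bigl\{\sum_j\xi_j(u)^2,\ \frac1{d_0}\Bigr\},
 \qquad
 s=\EE\,\tau(u).
\]
The Cauchy--Schwarz inequality gives
\begin{align}
 s\geq1/\max(d,d_0).
 \label{eqn:s-order}
\end{align}

\begin{lemma} \label{lem:rs}
$\displaystyle r\geq\frac{s^2}{m}+\frac{3}{m^2}\bigl(1-(d_0+1)s\bigr)_+^2$.
\end{lemma}

\begin{proof}
Fix a cell. Multiply $\xi(u)$ by a factor in $(0,1]$ to obtain a vector
$\zeta(u)$ with $\sum_j\zeta_j(u)^2=\tau(u)$.
Put $h(u)=1-d_0\tau(u)\in[0,1]$.
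Replacing $\xi$ by $\zeta$ does not increase (\ref{eqn:fair}).
Apply Lemma~\ref{lem:truncation} with $a_j^2=\zeta_j(u)\zeta_j(v)$.
Here $\nu^2\leq\tau(u)\tau(v)\leq d_0^{-2}$, so
\[
 1-d_0^2\nu^2\geq1-(1-h(u))(1-h(v))\geq h(u)h(v).
\]
Since $u$ and $v$ are independent and identically distributed within the cell,
\begin{align*}
 \EE'\min(T^4,12^{-4})
 &\geq\sum_j\bigl(\EE'\zeta_j^2\bigr)^2
 +3\sum_{i\neq j}\bigl(\EE'[h\zeta_i\zeta_j]\bigr)^2\\
 &\geq\frac{(\EE'\tau)^2}{m}
 +\frac{3}{m^2}\Bigl(\EE'\Bigl[h\sum_{i\neq j}\zeta_i\zeta_j\Bigr]\Bigr)^2 .
\end{align*}
Whenever $h>0$ we have $\zeta=\xi$. Hence, in all cases,
\[
 h\sum_{i\neq j}\zeta_i\zeta_j=h(1-\tau)\geq\bigl(1-(d_0+1)\tau\bigr)_+ .
\]
Now average over the cells and use Jensen's inequality.
The left side becomes $\EE\min(T^4,12^{-4})$, which is at most $r$ by
(\ref{eqn:mixture}) and Theorem~\ref{thm:key}.
\end{proof}

We record two consequences. By considering whether $s\geq1/\{2(d_0+1)\}$ or
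not, we get
\begin{align}
 r\geq\max\{s^2/m,\ c/m^2\}.
 \label{eqn:rough}
\end{align}
Next let $0\leq s_0\leq s$ and $C_1=6(d_0+1)$.
Use $(1-t)_+^2\geq1-2t$ and $s^2\geq s_0^2+(s-s_0)^2$ in Lemma~\ref{lem:rs},
and minimize over $s-s_0$. This gives
\begin{align}
 r\geq\frac{s_0^2}{m}+\frac{3}{m^2}-\frac{C_1s_0}{m^2}-\frac{C_1^2}{4m^3}.
 \label{eqn:fine}
\end{align}
By (\ref{eqn:s-order}) and (\ref{eqn:rough}), $r\geq cA$.
If $d\geq d_0$, then (\ref{eqn:fine}) with $s_0=1/d$ gives $r\geq A-C/(dm^2)$,
since $d\leq m$. These are the two general lower bounds in
Theorem~\ref{thm:order}.

The number of parameters enters through the following lemma.

\begin{lemma} \label{lem:size}
We have $36^4nr\geq1$ and
\[
 s\geq\frac{(1-36r^{1/4})_+^2}{d_0+\log_{3/2}(36^4nr)} .
\]
\end{lemma}

\begin{proof}
Put $N=|\sigma(u)\setminus\delta(u,v)|$, so that
$\kappa(u,v)(3/2)^N=\kappa(u,u)$.
Since $\E_{uu}T=-1/3$, we have $\E_{uu}T^4\geq3^{-4}$. By (\ref{eqn:fourth}),
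\[
 1\leq\EE(3/2)^N=\frac nZ\sum_{u\in\cU}\kappa(u,u)
 \leq\frac{3^4n}{Z}\av{T^4}\leq36^4nr .
\]
This proves the first claim. Jensen's inequality also gives
$\EE N\leq\log_{3/2}(36^4nr)$.

Put $\alpha=R(u,v)/\|u\|^2$.
The conditional law of $S$ given $(u,v)$ shows that $\EE\alpha=3\EE\xi_0(u)$.
By (\ref{eqn:fourth}), (\ref{eqn:fair}) and independence within a cell,
\[
 12^4r\geq\EE T^4\geq\EE\bigl[\xi_0(u)^2\xi_0(v)^2\bigr]
 =\EE\bigl[(\EE'\xi_0^2)^2\bigr]\geq(\EE\xi_0)^4 .
\]
Thus $\EE\alpha\leq36r^{1/4}$.

Finally, $1-\alpha$ is the sum of the $N$ entries $\xi_i(u)$ with
$i\in\sigma(u)\setminus\delta(u,v)$. Hence
\[
 (1-\alpha)^2\leq\min\Bigl\{1,\ N\sum_j\xi_j(u)^2\Bigr\}\leq(d_0+N)\tau(u).
\]
Take square roots and expectations. The Cauchy--Schwarz inequality gives
$(1-\EE\alpha)^2\leq(d_0+\EE N)s$, which proves the second claim.
\end{proof}

We deduce the lower bounds in Theorem~\ref{thm:size}.
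Suppose first that $r\leq72^{-4}/m$.
Then $36r^{1/4}\leq m^{-1/4}/2$ and $36^4nr\leq n/m$.
Use (\ref{eqn:s-order}) if $k=d$, and Lemma~\ref{lem:size} otherwise. We get
\begin{align}
 s\geq s_0:=\frac{(1-m^{-1/4}/2)^2}{d_0+k}.
 \label{eqn:s0}
\end{align}
Since $k\geq1$, (\ref{eqn:rough}) gives $r\geq c/(k^2m)$.
This last bound is trivial when $r>72^{-4}/m$.
We also have $r\geq c/n$ and $r\geq c/m^2$, so $r\geq cB$ in all cases.

Now let $k\to\infty$. Then $m\geq k$ and $n/m\geq(3/2)^k-3/2$.
Hence $1/n={\rm o}(1/(k^2m))$ and $mB\to0$.
If $r>72^{-4}/m$, then $r\geq B$ for large $k$.
Otherwise (\ref{eqn:s0}) holds with $s_0\sim1/k$, and (\ref{eqn:fine}) gives
$r\geq(1-{\rm o}(1))B$. All these estimates are uniform in $m$, $d$ and $n$.

\subsection{Proof of the upper bounds and of the case $d=1$}

\begin{lemma} \label{lem:construction}
Let $1\leq\ell\leq m$ and $n\geq1$. Some frequency set with $n$ elements and
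order $\ell$ satisfies
\[
 \frac{\gs}{n^2}\leq\frac{(3/2)^{\ell}}{n}+\frac{1}{\ell^2m}+\frac{3}{m^2},
 \qquad
 \gm=n^2+n\{(3/2)^{\ell}-2\}.
\]
In particular $\gm\geq n^2/2$, and $\gm\geq n^2$ if $\ell\geq2$.
\end{lemma}

\begin{proof}
Choose $\ell$-element subsets $S_1,\ldots,S_n$ of $\{1,\ldots,m\}$
independently and uniformly. Let $\cU$ consist of the vectors
$(2j-1)\sum_{i\in S_j}e_i$ for $1\leq j\leq n$.
Distinct members have $\delta(u,v)=\emptyset$, so $Z=n(n-1)+n(3/2)^{\ell}$.

Suppose that $K(u,v,w)>0$ with $u,v,w\in\cU$. All non-zero entries are odd.
So in each coordinate either all three entries vanish, or exactly two are
non-zero and these are equal. Each of $u,v,w$ must therefore coincide with one
of the other two. This forces $u=v=w$, a contradiction.
Hence $\av{\chi}=\sum_uK(u,u,0)=n$ and $\gm=Z-n$.

The pairs with $u=v$ contribute at most $n(3/2)^{\ell}$ to $\av{T^4}$.
For $u\neq v$, put $X=|\sigma(u)\cap\sigma(v)|$. Then
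$\E_{uv}T^4=\{X+3X(X-1)\}/\ell^4$.
Over the random supports, $X$ has mean $\ell^2/m$.
Also $X(X-1)$ has mean at most $\ell^4/m^2$, since two given indices both lie
in $S_j$ with probability at most $(\ell/m)^2$.
The stated bound on $\gs$ thus holds on average, and hence for some choice of
the supports.
\end{proof}

Taking $\ell=d\geq2$ and letting $n\to\infty$ gives $\rho(m,d)\leq A$.

For Theorem~\ref{thm:size}, take $\ell=\lfloor k-\sqrt k\rfloor+1$.
Then $k/4\leq\ell\leq k\leq d$, and $\ell/k\to1$ as $k\to\infty$. Moreover,
\[
 \frac{(3/2)^{\ell}}{n}
 \leq(3/2)^{1-\sqrt k}\Bigl(\frac{3}{2n}+\frac1m\Bigr)
 \leq(3/2)^{2-\sqrt k}k^2B .
\]
The coefficient of $B$ is bounded and tends to zero as $k\to\infty$.
This completes the proof of Theorem~\ref{thm:size}.

It remains to treat $d=1$ in Theorem~\ref{thm:order}.
Write $\cU=\bigcup_i\{ae_i\mid a\in\mathcal{A}_i\}$ and $n_i=|\mathcal{A}_i|$.
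In Lemma~\ref{lem:representation}, a pair on different axes has $\kappa=1$,
$T=0$ and $\chi=0$, while a pair on the same axis has $T^4=1$. Hence
\[
 \gm-\gs=\sum_{i\neq j}n_in_j\leq(m-1)\sum_in_i^2 .
\]
The $j$-th smallest element of $\mathcal{A}_i$ equals $a+b$ for at most $j-1$
pairs $(a,b)\in\mathcal{A}_i^2$.
So at least $n_i(n_i+1)/2$ pairs have $a+b\notin\mathcal{A}_i$, and each of
them contributes at least $1/2$ to $\gs$.
Thus $\gs\geq\sum_in_i(n_i+1)/4$, which gives $\gm\leq(4m-3)\gs$.
If every $\mathcal{A}_i$ is $\{1,\ldots,N\}$, as in the first row of Table~1 of
\cite{sei2010}, then $\gs=mN(N+1)/4$ and $\gm-\gs=m(m-1)N^2$.
Letting $N\to\infty$ shows that $\rho(m,1)=1/(4m-3)\leq A$.
This completes the proof of Theorem~\ref{thm:order}.

\end{document}
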